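\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{\large A Nearly Optimal Reduction from Monotone $k$-submodular to Submodular Maximization under Balanced Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A monotone $k$-submodular function on $n$ elements can be replaced by a monotone submodular function of element--type pairs at the loss of a factor $k$. In this paper, we determine the true loss, up to a polylogarithmic factor, for maximization under \emph{balanced} constraints. These are the constraints for which $k$ feasible solutions together use every pair. Given such solutions and an $\alpha$-approximation algorithm for monotone submodular maximization under the constraint, our randomized polynomial-time reduction makes one call to that algorithm and finds a $19\alpha\sqrt{k}$-approximate solution for any monotone $k$-submodular objective. More generally, a cover by $\kappa$ feasible solutions gives the factor $19\alpha\sqrt{\kappa}$, and polynomially many calls give $20\alpha(nk)^{1/3}$ for arbitrary constraints. We then show that the loss $\sqrt{k}$ is optimal up to $O(\log^{3/2}k)$. For every large fixed $k$, we construct balanced constraints under which monotone submodular maximization has a polynomial-time $5$-approximation, whereas approximating monotone $k$-submodular maximization within $c\sqrt{k}/\log^{3/2}k$, for an absolute constant $c>0$, takes $2^{\Omega(\sqrt n)}$ value queries.
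\end{abstract}

\section{Introduction}
\label{sect:intro}
A $k$-submodular function evaluates assignments in which each of $n$ elements receives at most one of $k$ types. Such functions model diminishing returns in multi-type sensor placement and multi-topic influence maximization \cite{OY}. Without constraints, monotone $k$-submodular functions can be maximized within a factor $2-1/k$ \cite{ITY}, and Chen \cite{Chen} shows that this factor is optimal in the value oracle model. Constant factors are also known under size constraints \cite{OY}, a matroid constraint \cite{Sakaue}, and a fixed number of knapsack constraints \cite{HWZ}; see \cite{CCGJWY} for recent progress on non-monotone objectives. Each of these algorithms is designed for a particular class of constraints.

Yu and K\"u\c{c}\"ukyavuz \cite{YK} consider \emph{general} constraints. They extend the submodular inequalities of Nemhauser and Wolsey \cite{NW} to $k$-submodular functions and obtain an exact cutting plane method, for which no polynomial bound on the number of cuts is claimed. They also point to another route, due to Singh, Guillory and Bilmes \cite{SGB}, which is to embed the objective into a submodular function over an extended ground set of element--type pairs. This route is attractive because it would let any algorithm for submodular objectives handle $k$-submodular ones under the same constraint.

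The difficulty is that a $k$-submodular function assigns no value to a set that gives two types to one element. The missing values may have to be negative \cite{SGB}, and a monotone bisubmodular function may have no monotone submodular extension \cite[Appendix B]{CGSS}. Exact extensions of general partial functions are studied in \cite{SV,BK}. These results do not say how much is lost by an \emph{approximate} embedding. Evaluating each type separately loses a factor $k$ (Lemma \ref{lem:trivial}), while the algorithms cited above lose only a constant. Approximations of submodular functions by simpler functions are investigated in \cite{GHIM,DDSSS}.

\subsection{Balanced constraints}
We call a constraint \emph{balanced} if there are $k$ feasible solutions that together assign every type to every element. Nothing else is required of the feasible region. In particular, it need not be closed under subsets or have a tractable relaxation.

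The main examples are assignment problems with interchangeable types. If the constraint is invariant under cyclic shifts of the types and some feasible solution assigns a type to every element, then the $k$ shifts of this solution show that the constraint is balanced. This applies to proper $k$-colorings of a graph, to partitions of a network into $k$ connected districts of equal size, and to schedules on $k$ identical machines, whenever one complete solution exists. The objective may treat the types in entirely different ways.

\subsection{Our contributions}
All objective functions in this paper are monotone. We first prove that every monotone $k$-submodular function $f$ has a monotone submodular \emph{surrogate} $g$ with
\[ f(X)-3\Phi/\lambda\le g(X)\le 6\lambda f(X)+4\Phi/\lambda \]
for all assignments $X$ (Theorem \ref{thm:surrogate}). Here $\Phi$ is the total value of any $\kappa$ assignments that cover all pairs, and $\lambda\le\kappa$ is any positive integer. The constants do not depend on $n$ or $k$, and $g$ is constructed in randomized polynomial time. This yields a reduction to submodular maximization that loses $O(\sqrt\kappa)$ when a cover by $\kappa$ feasible solutions is given, and hence $O(\sqrt k)$ for balanced constraints (Theorem \ref{thm:reduction}). For arbitrary constraints it loses $O((nk)^{1/3})$, which improves on $k$ when $k\gg\sqrt n$ (Corollary \ref{cor:general}).

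We then show that $\sqrt k$ is the right order for balanced constraints. For every large fixed $k$, we give constraints under which submodular objectives have a polynomial-time $5$-approximation, while every algorithm with polynomially many queries loses $\Omega(\sqrt k/\log^{3/2}k)$ on $k$-submodular objectives (Theorem \ref{thm:lower}). This bound applies to all algorithms, whether or not they use a surrogate. The constraints are built for this purpose. They are balanced, closed under subsets, and invariant under cyclic shifts of the types.

Several ingredients come from earlier work. Conditioning up to a random stopping time is the idea behind correlation rounding \cite{BRS}. Lowering the value of many nearly disjoint sets by minimizing over small subfamilies is the device of Balcan and Harvey \cite{BH}. Their functions are submodular on all sets; we nest the construction so that it remains submodular on assignments but is far from every monotone submodular function. The code in Section \ref{sect:lower} and its decoding method are standard \cite{GS00}.

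\subsection{Outline}
Section \ref{sect:prelim} contains definitions and two basic properties. We construct the surrogate in Section \ref{sect:surrogate} and give the reduction in Section \ref{sect:reduction}. In Section \ref{sect:far}, we build a $k$-submodular function that is far from submodular. We use it in Section \ref{sect:lower} to prove the lower bound, and we conclude in Section \ref{sect:conclusion}.

\section{Preliminaries}
\label{sect:prelim}
Let $N$ be a set of $n$ \emph{elements}, let $[k]=\{1,\dots,k\}$ be the set of \emph{types}, and let $E=N\times[k]$ be the set of \emph{items}. A \emph{$k$-set} is a subset of $E$ with at most one item at each element. It represents a $k$-tuple of disjoint subsets of $N$. A \emph{partition} is a $k$-set with $n$ items. We use the following characterization as our definition; see \cite[Theorem 7]{WZ} and \cite[Lemma 3.1]{YK}.

\begin{definition}
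A function on the $k$-sets is \emph{monotone $k$-submodular} if it is monotone non-decreasing and submodular on the subsets of every $k$-set.
\end{definition}

In contrast, a \emph{monotone submodular function on $E$} is defined, monotone and submodular on all subsets of $E$. Objective functions of both kinds vanish at $\emptyset$ and are accessed by value queries. We write $f(A\mid C)=f(A\cup C)-f(C)$, and we write $e$ for $\{e\}$.

Let $\X$ be a non-empty family of feasible $k$-sets. We study the problem
\begin{equation}
\label{eq:problem}
\max_{X\in\X}f(X),
\end{equation}
where $f$ is monotone $k$-submodular. Approximation factors are at least one.

\begin{definition}
The family $\X$ is \emph{balanced} if $E$ is the union of $k$ members of $\X$. An \emph{$\alpha$-oracle} for $\X$ takes a monotone submodular function $g$ on $E$, which it may evaluate on any subset of $E$, and returns $X\in\X$ with $\alpha g(X)\ge\max_{Y\in\X}g(Y)$.
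\end{definition}

The first lemma records the elementary embedding that we improve.

\begin{lemma}
\label{lem:trivial}
For a monotone $k$-submodular function $f$, the function $g(U)=\sum_{q=1}^k f(U\cap(N\times\{q\}))$ is monotone submodular on $E$, and $f\le g\le kf$ on $k$-sets.
\end{lemma}
\begin{proof}
Each summand is monotone submodular because $N\times\{q\}$ is a $k$-set. The two bounds follow from subadditivity and monotonicity, respectively.
\end{proof}

The second lemma is used in both the upper and the lower bound. It states that adding $S$ lowers the marginal value of a set at least as much as that of any subset.

\begin{lemma}
\label{lem:drop}
Let $V\subseteq X$, and let $h$ be monotone and submodular on the subsets of $X\cup C\cup S$. Then
\[ h(V\mid C)-h(V\mid C\cup S)\le h(X\mid C)-h(X\mid C\cup S). \]
\end{lemma}
\begin{proof}
The left side equals $h(S\mid C)-h(S\mid C\cup V)$, and the right side equals $h(S\mid C)-h(S\mid C\cup X)$. Monotonicity and submodularity give $h(S\mid C\cup V)\ge h(S\mid C\cup X)$.
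\end{proof}

\section{Submodular Surrogates for $k$-submodular Functions}
\label{sect:surrogate}
Fix a monotone $k$-submodular function $f$, $k$-sets $Z_1,\dots,Z_\kappa$, and an integer $1\le\lambda\le\kappa$. Let
\[ Z=\bigcup_{j=1}^\kappa Z_j,\qquad \Phi=\sum_{j=1}^\kappa f(Z_j). \]
We delete repeated items so that the sets $Z_j$ become pairwise disjoint. Their total value is then at most $\Phi$. By subadditivity, every $k$-set contained in $Z$ has value at most $\Phi$.

The function $\sum_j f(U\cap Z_j)$ is submodular, but it can count the same value $\kappa$ times. We remove most of this repetition by conditioning on a random $k$-set $C$ of small value. Conditioning on several whole sets $Z_j$ is not possible, since their union need not be a $k$-set. We therefore select a small representative part of each.

Given a $k$-set $C$, call an element \emph{free} if $C$ has no item at it. For $X\subseteq E$, let $X_C$ be the set of items of $X$ at free elements. Algorithm \ref{alg:split} divides $Z_C$ into selected and rejected items.

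\begin{algorithm}[htb]
\caption{Split$(C)$}
\label{alg:split}
Set $S_j=R_j=\emptyset$ for $j\in[\kappa]$, and $H_r=\emptyset$ for $r\in[\lambda]$\;
\For{each free element $i$}{
Give each item $e\in Z$ at $i$ the score $f(e\mid S_j)$, where $e\in Z_j$\;
Rank these items by non-increasing score\;
Add each item $e\in Z_j$ of rank $r\le\lambda$ to $S_j$ and to $H_r$\;
Add each remaining item $e\in Z_j$ at $i$ to $R_j$\;
}
\textbf{Output} the sets $S_j(C)$, $R_j(C)$ and $H_r(C)$.
\end{algorithm}

The sets $R_j(C)$ and $H_r(C)$ together partition $Z_C$. The union of $C$ with any one output set is a $k$-set. Each element is used by at most $\lambda$ of the sets $S_j(C)$.

\begin{lemma}
\label{lem:split}
For all $k$-sets $C$ and $X$, we have $\sum_{j=1}^\kappa f(X\cap R_j(C)\mid S_j(C))\le\Phi/\lambda$.
\end{lemma}
\begin{proof}
Let $a_i$ be the total score of the items selected at element $i$. These items belong to different sets $Z_j$, so $\sum_i a_i=\sum_j f(S_j(C))\le\Phi$. An item rejected at $i$ has score at most $a_i/\lambda$, and its marginal value can only decrease as $S_j$ grows inside $Z_j$. Since $X$ has at most one item at each element, the sum in the statement is at most $\sum_i a_i/\lambda$.
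\end{proof}

We now define the random set $C$. Let $s=\lceil\kappa/(2\lambda)\rceil$ and $C_0=\emptyset$. Given $C_t$, choose $j\in[\kappa]$ uniformly and set $C_{t+1}=C_t\cup S_j(C_t)$. Choose $\tau\in\{0,\dots,s-1\}$ uniformly and independently, and let $C=C_\tau$. Define
\[ \ell_C(U)=\sum_{j=1}^\kappa f(U\cap R_j(C)\mid C),\qquad G_C(U)=\ell_C(U)+\sum_{r=1}^\lambda f(U\cap H_r(C)\mid C). \]
Each summand evaluates $f$ inside a single $k$-set. Hence $G_C$ is monotone submodular on $E$.

\begin{lemma}
\label{lem:expect}
Every $k$-set $X\subseteq Z$ satisfies
\begin{align}
\E[f(X_C)-f(C)]&\ge \tfrac12 f(X)-\Phi/(2\lambda), \label{eq:exp-low}\\
\E[\ell_C(X)]&\le 2\lambda f(X)+\Phi/\lambda. \label{eq:exp-up}
\end{align}
\end{lemma}
\begin{proof}
Each step increases $f(C_t)$ by at most $\Phi/\kappa$ in expectation and occupies a given element with probability at most $\lambda/\kappa$. Since $\tau<\kappa/(2\lambda)$, we have $\E f(C)\le\Phi/(2\lambda)$, and each item of $X$ lies in $X_C$ with probability at least $1/2$. Order the items of $X$, and let $X_{<e}$ be the set of items preceding $e$. Submodularity gives $f(X_C)\ge\sum_{e\in X_C}f(e\mid X_{<e})$. Thus $\E f(X_C)\ge f(X)/2$, which proves \eqref{eq:exp-low}.

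For \eqref{eq:exp-up}, define $\Psi(D)=f(X_D\mid D)\ge0$ for each $k$-set $D$. Fix $D$ and $j$, and let $D'=D\cup S_j(D)$ and $V=X\cap R_j(D)$. The sets $R_j(D)$ and $S_j(D)$ are disjoint subsets of the $k$-set $Z_j$, so they use different elements. Therefore $V\subseteq X_{D'}\subseteq X_D$, and
\begin{subequations}
\begin{align}
f(V\mid D)&\le f(V\mid D')+f(X_{D'}\mid D)-f(X_{D'}\mid D') \label{eq:step-a}\\
&\le f(V\mid S_j(D))+\Psi(D)-\Psi(D'). \label{eq:step-b}
\end{align}
\end{subequations}
Inequality \eqref{eq:step-a} is Lemma \ref{lem:drop} inside the $k$-set $X_{D'}\cup D'$. Inequality \eqref{eq:step-b} uses submodularity and monotonicity. Summing over $j$ with $D=C_t$ and applying Lemma \ref{lem:split}, we obtain
\[ \E[\ell_{C_t}(X)]\le\Phi/\lambda+\kappa\,\E[\Psi(C_t)-\Psi(C_{t+1})]. \]
We average over $t=0,\dots,s-1$. The last terms telescope to at most $(\kappa/s)\Psi(\emptyset)\le2\lambda f(X)$.
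\end{proof}

\begin{theorem}
\label{thm:surrogate}
Let $f$, $Z$, $\Phi$ and $\lambda$ be as above. A randomized algorithm constructs a monotone submodular function $g$ on $E$ such that, with probability at least $1-2^{-n}$, every $k$-set $X$ satisfies
\begin{equation}
\label{eq:sandwich}
f(X\cap Z)-3\Phi/\lambda\le g(X)\le 6\lambda f(X)+4\Phi/\lambda.
\end{equation}
The construction and each evaluation of $g$ take time polynomial in $n$, $k$ and $\kappa$, and query $f$ only on $k$-sets.
\end{theorem}
\begin{proof}
Draw $M$ independent copies of $C$, and let $g$ be twice the average of the functions $G_C$. Since $g(X)=g(X\cap Z)$, it suffices to treat $X\subseteq Z$. Subadditivity of $f(\cdot\mid C)$ on the subsets of $X_C$ gives
\[ G_C(X)\ge f(X_C\mid C)\ge f(X_C)-f(C). \]
Also, $G_C(X)\le\ell_C(X)+\lambda f(X)$. The two random variables in Lemma \ref{lem:expect} take values in $[-\Phi,\Phi]$. By Hoeffding's inequality \cite{Hoeffding}, each sample mean differs from its expectation by more than $\Phi/\lambda$ with probability at most $2e^{-M/(2\lambda^2)}$. There are $(k+1)^n$ $k$-sets. For a suitable $M=O(\lambda^2n\log(k+1))$, no such deviation occurs with probability at least $1-2^{-n}$. In this event, \eqref{eq:exp-low} and \eqref{eq:exp-up} give \eqref{eq:sandwich}.
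\end{proof}

\section{A Reduction for $k$-submodular Maximization}
\label{sect:reduction}
When the sets $Z_j$ are feasible, the additive error in \eqref{eq:sandwich} can be charged to the best of them. This leads to Algorithm \ref{alg:reduce}.

\begin{algorithm}[htb]
\caption{Surrogate Maximization}
\label{alg:reduce}
\textbf{Input} $Z_1,\dots,Z_\kappa\in\X$ and an $\alpha$-oracle for $\X$\;
Construct the function $g$ of Theorem \ref{thm:surrogate} with $\lambda=\lceil\sqrt\kappa\,\rceil$\;
Call the oracle on $g$ to obtain $X\in\X$\;
\textbf{Output} the set of largest $f$-value among $X$ and the input sets $Z_1,\dots,Z_\kappa$.
\end{algorithm}

\begin{theorem}
\label{thm:reduction}
Let $f$ be monotone $k$-submodular, and let $v$ be the value of the output of Algorithm \ref{alg:reduce}. With probability at least $1-2^{-n}$,
\[ \max_{O\in\X}f\bigl(O\cap(Z_1\cup\dots\cup Z_\kappa)\bigr)\le19\alpha\sqrt\kappa\,v. \]
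In particular, if $\X$ is balanced and $k$ members covering $E$ are given, then the output is a $19\alpha\sqrt k$-approximate solution of \eqref{eq:problem} with this probability.
\end{theorem}
\begin{proof}
We have $\Phi\le\kappa v$ and $f(X)\le v$. If \eqref{eq:sandwich} holds, then every $O\in\X$ satisfies
\[ f(O\cap Z)\le g(O)+3\Phi/\lambda\le\alpha g(X)+3\Phi/\lambda\le\alpha(6\lambda+7\kappa/\lambda)v. \]
The result follows from $\sqrt\kappa\le\lambda\le2\sqrt\kappa$.
\end{proof}

If no cover is given, the oracle can find a partial one.

\begin{corollary}
\label{cor:general}
Let $\X$ be any non-empty family of $k$-sets with an $\alpha$-oracle, and let $f$ be monotone $k$-submodular. With polynomial time and polynomially many oracle calls, one can find a $20\alpha(nk)^{1/3}$-approximate solution of \eqref{eq:problem} with probability at least $1-2^{-n}$.
\end{corollary}
\begin{proof}
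For each item $e$, call the oracle on $U\mapsto|U\cap\{e\}|$. It returns a feasible set containing $e$ whenever one exists. Next, starting from $Z=\emptyset$, repeatedly call the oracle on $U\mapsto|U\setminus Z|$. Add its answer to the cover as long as the answer has at least $(nk)^{1/3}$ new items. This produces $\kappa\le(nk)^{2/3}$ sets, on which we run Algorithm \ref{alg:reduce} if $\kappa\ge1$.

Let $v$ be the largest value of a feasible set found, and let $O$ be optimal. By the stopping rule, $|O\setminus Z|\le\alpha(nk)^{1/3}$, and each $e\in O$ satisfies $f(e)\le v$. Theorem \ref{thm:reduction} and subadditivity give $f(O)\le f(O\cap Z)+f(O\setminus Z)\le20\alpha(nk)^{1/3}v$.
\end{proof}

\section{A $k$-submodular Function That Is Far from Submodular}
\label{sect:far}
For the rest of the paper, let
\begin{equation}
\label{eq:param}
d=\lceil\log_2k\rceil+1,\qquad \eps=8\sqrt{d/k},\qquad \delta=\frac{\eps}{8d}=\frac{8}{\eps k},
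\end{equation}
where $k$ is large enough that $\eps\le1/2$. Types are added modulo $k$.

We construct a family of partitions with two properties. Under every monotone submodular function, one of them is worth at least $1/(3d)$ times the average single-type partition. Under a suitable $k$-submodular function, all of them are worth at most an $\eps$ fraction of every single-type partition.

\subsection{Blocks and lines}
Let $m$ be an integer that is sufficiently large in terms of $k$. Set $b_0=K_0=k$, and for $t=1,\dots,d$ define
\[ m_t=m\,b_{t-1}K_{t-1},\qquad b_t=m_tb_{t-1},\qquad M_t=2b_t+m_tK_{t-1},\qquad K_t=d^2b_tM_t. \]
For fixed $k$, all these numbers are polynomials in $m$.

A \emph{$0$-block} consists of the $k$ items at one element. A \emph{$t$-block} is the disjoint union of $m_t$ copies of a $(t-1)$-block $B'$, called its \emph{sub-blocks}, and has $b_t$ items. A \emph{shuffle} of $B'$ is a bijection $(i,q)\mapsto(\sigma(i),q+s_i)$, where $\sigma$ permutes the elements and each $s_i$ is a shift. We fix shuffles $\pi_1,\dots,\pi_{m_t}$ of $B'$. Each item $e\in B'$ defines a \emph{$t$-line}, which contains the item $\pi_j(e)$ of the $j$-th sub-block for every $j$. We call $t$ the \emph{level} of the line.

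Let $E_0=N_0\times[k]$ be a $d$-block, and let $n_0=|N_0|$. Every line is a $k$-set, and the lines of each level partition $E_0$. The $k$ lines defined by the items at one element of $B'$ use the same elements, and we call them a \emph{bundle}. A \emph{line partition} is obtained by fixing a level and taking one line from every bundle of that level. It is a partition of $N_0$, and its cyclic shifts are also line partitions.

For a set $I$ of lines, let $A(I)$ be their union, and let $A_u(I)$ be the union of those of level $u$. A set $I$ of $t$-lines in one $t$-block is \emph{sparse} if $|A(I)|\le\delta b_t$.

\begin{lemma}
\label{lem:shuffle}
The shuffles can be chosen so that the following hold.
\begin{itemize}
\item[(P1)] Every line $L$ has at most $2|L|/k$ items of each type.
\item[(P2)] If $I$ is a sparse set of $t$-lines in a $t$-block, then at most $b_{t-1}$ of its sub-blocks contain a line $L$ with $|A(I)\cap L|>2\delta|L|$.
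\end{itemize}
\end{lemma}
\begin{proof}
Suppose the levels below $t$ are fixed, and choose the shuffles of level $t$ independently and uniformly. The types on a $t$-line are then independent and uniform. By the Chernoff bound, (P1) fails for a given line and type with probability at most $(e/4)^{m/k}$.

Fix a sparse set $I$, viewed as a set of at most $\delta b_{t-1}$ items of $B'$. Let $p_i$ be the fraction of the items at element $i$ that lie in $I$. For a line $L\subseteq B'$, the set $\pi_j^{-1}(L)$ consists of $|L|$ uniformly chosen distinct elements with independent uniform types. Thus $\E\,2^{|\pi_j(I)\cap L|}$ is the mean of $\prod_i(1+p_i)$ over all sets of $|L|$ elements. By Maclaurin's inequality, this is at most $(1+\delta)^{|L|}$. Markov's inequality then shows that $|\pi_j(I)\cap L|>2\delta|L|$ with probability at most $(e/4)^{\delta m}$.

A given sub-block therefore contains such a line with probability at most $\beta=d\,b_{t-1}(e/4)^{\delta m}$, independently of the others. There are at most $2^{b_{t-1}}$ choices of $I$, so (P2) fails with probability at most $(2m_t\beta)^{b_{t-1}}$. All sizes are polynomial in $m$, so the total failure probability tends to zero as $m$ grows.
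\end{proof}

\subsection{An inequality for submodular functions}

\begin{proposition}
\label{prop:global}
Let $g$ be a monotone submodular function on $E_0$, and let $\Gamma$ be its largest value on a line partition. Then
\[ \frac1k\sum_{q=1}^k g(N_0\times\{q\})\le3d\,\Gamma. \]
\end{proposition}
\begin{proof}
For each level, build a line partition by going through the bundles and taking a line of largest marginal value from each. Let $R$ be the union of these $d$ partitions, and let $h=g(\cdot\mid R)$. Then $g(R)\le d\Gamma$. For a block $B$, let $\Lambda_u(B)$ be the sum of $h(L)$ over the $u$-lines $L\subseteq B$. The $h$-value of a line is at most the greedy gain in its bundle. Hence $\Lambda_u(E_0)\le k\Gamma$ for every $u$.

We claim that each $t$-block $B$ with $t\ge1$ has a subset $S_B$ such that
\begin{equation}
\label{eq:seed}
h(S_B)\le2^{1-t}\Lambda_1(B),\qquad \sum_{e\in B}h(e\mid S_B)\le2\sum_{u=2}^t\Lambda_u(B).
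\end{equation}
For $t=1$, take $S_B=B$. For $t\ge2$, let $B_j$ be the sub-blocks, let $S_j$ be the sets given by induction, and let $c=\sum_jh(S_j)$. If $c=0$, take $S_B=\bigcup_jS_j$. Otherwise, define
\[ \Delta_j(C)=\sum_{e\in B_j}\bigl[h(e\mid C)-h(e\mid S_j)\bigr],\qquad \Psi(C)=\sum_{t\text{-lines }L\subseteq B}h(L\mid C). \]
The items of $B_j$ lie on distinct $t$-lines, one on each. Using $h(e\mid S_j)\ge h(e\mid C\cup S_j)$ and applying Lemma \ref{lem:drop} to each item and its line, we obtain
\begin{equation}
\label{eq:potential}
\Delta_j(C)\le\Psi(C)-\Psi(C\cup S_j).
\end{equation}
Start from $C=\emptyset$. While some $j$ satisfies $\Delta_j(C)>2\Lambda_t(B)h(S_j)/c$, add $S_j$ to $C$. No index is chosen twice, because $\Delta_j(C)\le0$ once $S_j\subseteq C$. Let $S_B$ be the final set. The total decrease of $\Psi$ is at most $\Psi(\emptyset)=\Lambda_t(B)$. By \eqref{eq:potential}, the values $h(S_j)$ of the chosen sets sum to at most $c/2$, so $h(S_B)\le c/2$. By the stopping rule, $\sum_j\Delta_j(S_B)\le2\Lambda_t(B)$. This proves \eqref{eq:seed}.

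Let $S=S_{E_0}$. Since $2^{d-1}\ge k$, we have $h(S)\le\Gamma$. For each type $q$,
\[ g(N_0\times\{q\})\le g(R)+h(S)+\sum_{e\in N_0\times\{q\}}h(e\mid S). \]
The average of the right side over $q$ is at most $d\Gamma+\Gamma+2(d-1)\Gamma\le3d\Gamma$.
\end{proof}

The set $S$ in this proof consists of entire $1$-blocks, with all $k$ types at each of their elements. A $k$-submodular function is not defined on such sets, and we show next that it can violate the inequality by a large factor.

\subsection{A $k$-submodular function that violates the inequality}
The function is defined by a minimization problem. Every covered item costs one, and every line $L$ that we choose to cover earns a refund of $(1-\eps)|L|$. Only a sparse set of lines may be chosen in each block. We show that a $k$-set has too few items to make this restriction binding. A separate rule handles the few blocks that are crowded by lines of higher levels.

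Let $B$ be a $t$-block, let $W\subseteq E_0$, and let $J$ be a set of lines of levels greater than $t$. Define the \emph{excess}
\[ \Pi_B(J)=\sum_{u>t}\ \sum_{\text{lines }L\subseteq B}\max\bigl\{0,\ |A_u(J)\cap L|-\lfloor2\delta|L|\rfloor\bigr\}. \]
This is an integer between $0$ and $d^2b_t$. Lines of one level are disjoint, so each summand is a non-decreasing convex function of a non-negative modular function of $J$. Hence $\Pi_B$ is monotone and supermodular. We call $B$ \emph{good} for $J$ if $\Pi_B(J)=0$, and \emph{bad} otherwise. A $0$-block is always good.

For $t=0$, let $r_B(W,J)=|(W\cup A(J))\cap B|$. For $t\ge1$, let
\begin{equation}
\label{eq:r}
r_B(W,J)=
\begin{cases}
\displaystyle\min_{I}\Bigl\{\sum_{B'}r_{B'}(W,J\cup I)-(1-\eps)|A(I)|\Bigr\}&\text{if $B$ is good for $J$,}\\[2mm]
b_t-M_t\Pi_B(J)&\text{otherwise.}
\end{cases}
\end{equation}
Here $I$ ranges over the sparse sets of $t$-lines in $B$, and $B'$ ranges over the sub-blocks of $B$. If $B$ is good for $J$, then so are all blocks inside it, and choosing no lines gives
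\begin{equation}
\label{eq:r-up}
r_B(W,J)\le|(W\cup A(J))\cap B|\le b_t.
\end{equation}
By induction, $r_B\ge-K_t$ always, and $r_B\ge-m_tK_{t-1}-b_t=b_t-M_t$ when $t\ge1$ and $B$ is good.

For the application in Section \ref{sect:lower}, we need submodularity on slightly more than the $k$-sets. Call $W$ \emph{admissible} if $W\subseteq X\cup(N_0\times T)$ for some $k$-set $X$ and some set $T$ of at most $1/\eps$ types.

\begin{lemma}
\label{lem:barrier}
Let $W\subseteq X\cup(N_0\times T)$ be admissible, with $X$ and $T$ as above. Let $B$ be a $t$-block that is good for $J$, where $t\ge1$, and let $I$ be a minimizer in \eqref{eq:r}. Then
\begin{equation}
\label{eq:barrier}
r_B(W,J)\ge|(W\cup A(J))\cap B|+\frac\eps4|A(I)|-|X\cap B|.
\end{equation}
In particular, $|A(I)|\le\delta b_t/2$.
\end{lemma}
\begin{proof}
Expand the recursion \eqref{eq:r}, using $I$ in $B$ and a minimizer in each good block that is reached. Stop at bad blocks and at $0$-blocks. Let $I^*$ be the set of all chosen lines, and let $\mu=\sum_{L\in I^*}|L|\ge|A(I)|$. The lines of $I^*$ that meet a reached block and have a higher level than that block are among those chosen in the blocks containing it.

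Consider an expanded $u$-block. It is good, so one of its sub-blocks can be bad only because of the $u$-lines chosen in it. If no line is chosen, it has no bad sub-block. Otherwise it has at most $b_{u-1}$ bad sub-blocks by (P2). The value of each is below its number of covered items by at most $b_{u-1}+K_{u-1}\le2K_{u-1}$. The total shortfall is at most $2b_{u-1}K_{u-1}=2m_u/m\le\eps m_u/4$, which we charge to one chosen $u$-line. It follows that
\begin{equation}
\label{eq:unfold}
r_B(W,J)\ge|(W\cup A(J)\cup A(I^*))\cap B|-(1-\eps)\mu-\frac\eps4\mu.
\end{equation}

Each $L\in I^*$ is chosen in a good block. Thus lines of $J\cup I^*$ of higher levels cover at most $2d\delta|L|=\eps|L|/4$ of its items. By (P1) and \eqref{eq:param}, at most $2|L|/(\eps k)\le\eps|L|/4$ of its items lie in $N_0\times T$. After both kinds of items are removed, the lines of $I^*$ are pairwise disjoint. Therefore
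\[ |A(I^*)\setminus(W\cup A(J))|\ge(1-\eps/2)\mu-|X\cap B|. \]
Substituting this in \eqref{eq:unfold} proves \eqref{eq:barrier}. Finally, \eqref{eq:r-up}, \eqref{eq:barrier} and $|X\cap B|\le b_t/k$ give $|A(I)|\le4b_t/(\eps k)=\delta b_t/2$.
\end{proof}

\begin{lemma}
\label{lem:joint}
Let $B$ be a $t$-block, and set $M_0=0$. The function $\bar r_B=r_B+M_t\Pi_B$ is monotone in $(W,J)$. For every admissible set $O$, the function $r_B$ is jointly submodular in $(W,J)$ over $W\subseteq O$.
\end{lemma}
\begin{proof}
We use induction on $t$. For $t=0$, $r_B$ is a coverage function. Let $t\ge1$.

For monotonicity, take $W\subseteq W'$ and $J\subseteq J'$. If $B$ is bad for $J'$, then $\bar r_B(W',J')=b_t\ge\bar r_B(W,J)$. Otherwise $B$ is good for both $J$ and $J'$. In that case, $\Pi_{B'}(J\cup I)=\Pi_{B'}(J'\cup I)$ for every $I$ and every sub-block $B'$, because only level $t$ contributes. By induction, $r_{B'}(W,J\cup I)\le r_{B'}(W',J'\cup I)$, and taking minima proves monotonicity.

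For submodularity, let $x=(W_1,J_1)$ and $y=(W_2,J_2)$ with $W_1,W_2\subseteq O$. Write $x\vee y$ and $x\wedge y$ for their componentwise union and intersection. There are three cases.

Suppose $B$ is bad for one of $J_1$ and $J_2$, say $J_1$. Then $\bar r_B(x\vee y)=\bar r_B(x)=b_t$ and $\bar r_B(x\wedge y)\le\bar r_B(y)$. The submodular inequality thus holds for $\bar r_B$, and it also holds for $-M_t\Pi_B$.

Suppose $B$ is good for $J_1$ and $J_2$ but bad for their union. Then $r_B(x\vee y)\le b_t-M_t\le r_B(x)$, and $r_B(x\wedge y)\le r_B(y)$ by monotonicity.

Finally, suppose $B$ is good for $J_1\cup J_2$. Let $I_1$ and $I_2$ be minimizers for $x$ and $y$. By Lemma \ref{lem:barrier}, $I_1\cup I_2$ is sparse. Use $I_1\cup I_2$ for $x\vee y$ and $I_1\cap I_2$ for $x\wedge y$. The inequality follows from the induction hypothesis, since $|A(I)|$ is modular in $I$.
\end{proof}

\begin{proposition}
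\label{prop:local}
The function $f_0(W)=r_{E_0}(W,\emptyset)$, defined for all $W\subseteq E_0$, has the following properties.
\begin{itemize}
\item[(a)] It is monotone, satisfies $f_0(W)\le|W|$, and is submodular on the subsets of every admissible set.
\item[(b)] If $W$ uses at most $1/\eps$ types, then $f_0(W)=|W|$.
\item[(c)] Every line partition $X$ satisfies $f_0(X)\le\eps n_0$.
\end{itemize}
In particular, its restriction to $k$-sets is monotone $k$-submodular.
\end{proposition}
\begin{proof}
Part (a) follows from Lemma \ref{lem:joint} and \eqref{eq:r-up}. Part (b) follows from (a) and \eqref{eq:barrier} with $X=\emptyset$. For (c), let $L$ be a $t$-line. Choose $I=\{L\}$ in its $t$-block, and choose no other lines. This set is sparse because $|L|\le b_t/k\le\delta b_t$. All blocks remain good, because $L$ meets each line of a lower level at most once and $2\delta m\ge1$. Hence $f_0(L)\le|L|-(1-\eps)|L|=\eps|L|$, and (c) follows by subadditivity.
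\end{proof}

\begin{corollary}
\label{cor:distortion}
If a monotone submodular function $g$ on $E_0$ satisfies $f_0\le g\le\rho f_0$ on all partitions, then $\rho\ge\sqrt k/(24d^{3/2})$.
\end{corollary}
\begin{proof}
Propositions \ref{prop:global} and \ref{prop:local} give $n_0\le3d\rho\eps n_0$.
\end{proof}

\section{A Lower Bound for Balanced Constraints}
\label{sect:lower}
Corollary \ref{cor:distortion} limits methods that approximate the objective everywhere. We now prove a bound for all algorithms.

\begin{theorem}
\label{thm:lower}
Fix a sufficiently large $k$, and let $d=\lceil\log_2k\rceil+1$. For infinitely many $n$, there is a balanced family $\X$ of $k$-sets on $n$ elements, closed under subsets and under cyclic shifts of the types, with the following properties.
\begin{itemize}
\item[(i)] The family $\X$ has a $5$-oracle that runs in time polynomial in $n$.
\item[(ii)] Suppose a randomized algorithm solves \eqref{eq:problem} within a factor smaller than $\sqrt k/(128d^{3/2})$, with probability at least $1/2$, for every monotone $k$-submodular function. Then it makes $2^{\Omega(\sqrt n)}$ value queries in the worst case.
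\end{itemize}
The implied constants depend on $k$. Part (ii) allows full knowledge of $\X$ and unlimited computation.
\end{theorem}

\subsection{The constraint}
Choose a prime $p$ with $4dk\le p\le8dk$, and let
\[ \theta=k/p,\qquad \gamma=\eps/p,\qquad \eta=\gamma^4/(32p). \]
Let $\nu$ be a large power of $p$, and let $\Tr:\F_\nu\to\F_p$ be the trace map. The set $E$ consists of $\nu^2$ disjoint copies of $E_0$, indexed by $(x,y)\in\F_\nu^2$. Thus $n=\nu^2n_0$.

Each non-zero polynomial $\varphi$ over $\F_\nu$ of degree at most $\eta\nu$ and each shift $\sigma$ modulo $k$ define a $k$-set, which we call a \emph{codeword}. If $z=\Tr(y\varphi(x))$ belongs to $\{1,\dots,k\}\subseteq\F_p$, then the codeword gives type $z+\sigma$ to all elements of copy $(x,y)$. Otherwise it has no item in that copy. Let $\mathcal D$ be the collection of codewords.

\begin{lemma}
\label{lem:code}
Every codeword has at least $\theta n/2$ items. Two codewords with different parameters $(\varphi,\sigma)$ share at most $3n/p$ items. Consequently, $|\mathcal D|=2^{\Omega(\sqrt n)}$.
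\end{lemma}
\begin{proof}
If $\varphi(x)\ne0$, then $\Tr(y\varphi(x))$ is uniform on $\F_p$ for uniform $y$. A codeword therefore has at least $(1-\eta)\theta n$ items. Different shifts with the same polynomial give disjoint codewords.

Let $\varphi\ne\varphi'$. These polynomials agree on at most an $\eta$ fraction of the points. Fix any other $x$, and let $z$ and $z'$ be the two trace values. If $\varphi(x)$ or $\varphi'(x)$ is zero, no copy $(x,y)$ contains a shared item. If they are linearly independent over $\F_p$, then $(z,z')$ is uniform on $\F_p^2$, and the types agree for a fraction $k/p^2\le1/p$ of the values $y$. Otherwise $z'=cz$ for a fixed $c\ne1$. The types agree only if the integer $z'-z\in(-k,k)$ has a prescribed residue modulo $k$, which leaves at most two values of $z$. The shared fraction is thus at most $\eta+2/p\le3/p$.

Since $3/p<\theta/2$, different parameters give different codewords. There are at least $\nu^{\eta\nu}-1$ of them.
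\end{proof}

We define $\X$ to consist of all subsets of the following $k$-sets:
\begin{itemize}
\item[(F1)] the partitions whose restriction to every copy is a line partition;
\item[(F2)] the $k$-sets that meet at most $\eps\nu^2$ copies;
\item[(F3)] the codewords.
\end{itemize}
This family is closed under cyclic shifts and contains a partition, so it is balanced.

\subsection{Submodular objectives}
We use the following result of Guruswami and Sudan \cite{GS99}. Given $a$ distinct points in $\F_\nu^2$ and a degree bound $b\ge1$, all polynomials of degree at most $b$ whose graphs contain more than $\sqrt{ab}$ of the points can be listed in time polynomial in $a$, $b$ and $\nu$.

\begin{lemma}
\label{lem:list}
Let functions $w_{x,y}:\F_p\to[0,1]$ with means $\bar w_{x,y}$ be given. In time polynomial in $\nu$, one can list all polynomials $\varphi$ of degree at most $\eta\nu$ such that
\[ \sum_{x,y}\bigl[w_{x,y}(\Tr(y\varphi(x)))-\bar w_{x,y}\bigr]\ge\gamma\nu^2. \]
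\end{lemma}
\begin{proof}
For $a\in\F_\nu$, define a real vector indexed by $\F_\nu\times\F_p$ by $v_a(y,z)=\mathbf 1[\Tr(ya)=z]-1/p$. These vectors are pairwise orthogonal and have squared length at most $\nu$. Let $w_x(y,z)=w_{x,y}(z)$ and $c_x(a)=\langle w_x,v_a\rangle/\nu\le1$. Bessel's inequality gives $\sum_ac_x(a)^2\le\|w_x\|^2/\nu\le p$. Hence at most $4p\nu/\gamma^2$ points $(x,a)$ satisfy $c_x(a)\ge\gamma/2$.

The condition in the statement says that $\sum_xc_x(\varphi(x))\ge\gamma\nu$. The graph of $\varphi$ must then contain at least $\gamma\nu/2$ of these points. Since $\gamma\nu/2>\sqrt{\eta\nu\cdot4p\nu/\gamma^2}$, the result of \cite{GS99} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $g$ be monotone submodular on $E$. We compute several feasible sets and return the best, whose value we denote by $v$. The size of a copy depends only on $k$, so we can enumerate its $k$-sets.

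First, go through the copies and add a line partition of largest marginal value in each. Let $R$ be the result, and let $\Delta_i$ be the gain in copy $i$. Then $g(R)=\sum_i\Delta_i$, and every line partition $X$ of copy $i$ satisfies $g(X\mid R)\le\Delta_i$. Hence every set in (F1) has value at most $2g(R)\le2v$.

Second, a set in (F2) is obtained by choosing at most $\lfloor\eps\nu^2\rfloor$ pairs, each consisting of a copy and a $k$-set in it, with no copy repeated. This is a matroid constraint, and the value of the union is monotone submodular in the chosen pairs. The greedy algorithm has factor $2$ for such problems \cite{FNW}. Including its output ensures that every set in (F2) has value at most $2v$.

It remains to treat the codewords. Let $H$ be the set of $\lfloor\eps\nu^2\rfloor$ copies with the largest gains. Every other copy satisfies $\Delta_i\le g(R)/(\eps\nu^2)$. Fix a shift $\sigma$. For $i\notin H$ and $z\in\{1,\dots,k\}$, let $w_i(z)$ be the marginal value, given $R$, of assigning type $z+\sigma$ to all of copy $i$. Set $w_i(z)=0$ in all other cases. Proposition \ref{prop:global}, applied to $g(\cdot\mid R)$ on copy $i$, gives $\sum_zw_i(z)\le3dk\Delta_i\le p\Delta_i$. Therefore
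\[ \sum_i\bar w_i\le g(R),\qquad \max_{i,z}w_i(z)\le\frac{g(R)}{\gamma\nu^2}. \]
Call a codeword with parameters $(\varphi,\sigma)$ \emph{heavy} if $\sum_{x,y}w_{x,y}(\Tr(y\varphi(x)))>2g(R)$. If $g(R)=0$, there are no heavy codewords. Otherwise, we divide the weights by $g(R)/(\gamma\nu^2)$, and Lemma \ref{lem:list} produces a list containing all heavy codewords. We do this for each shift and evaluate every listed codeword.

Let $D$ be a codeword that is not heavy. Its part in the copies of $H$ belongs to (F2), and so has value at most $2v$. By submodularity, the rest has value at most $g(R)+2g(R)\le3v$. Thus $g(D)\le5v$. By monotonicity, every member of $\X$ has value at most $5v$.
\end{proof}

\subsection{$k$-submodular objectives}
For $W\subseteq E$, let $f(W)$ be the sum of $f_0$ over the restrictions of $W$ to the copies. For a set $J$ of codewords, let $A(J)$ be their union. Given $\mathcal B\subseteq\mathcal D$, define a function on $k$-sets by
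\begin{equation}
\label{eq:F}
F_{\mathcal B}(W)=\min\Bigl\{\frac{\theta n}2,\ \min_{J\subseteq\mathcal B,\ |J|\le1/\eps}\Bigl[f(W\cup A(J))-\sum_{D\in J}(|D|-\eps n)\Bigr]\Bigr\}.
\end{equation}

\begin{lemma}
\label{lem:hidden}
For every $\mathcal B\subseteq\mathcal D$, the function $F_{\mathcal B}$ is monotone $k$-submodular, and $F_{\mathcal B}(D)=\theta n/2$ for all $D\in\mathcal D\setminus\mathcal B$. Moreover, $F_{\mathcal D}(X)\le\eps n$ for all $X\in\X$.
\end{lemma}
\begin{proof}
If $1\le|J|\le1/\eps$, then $A(J)$ uses at most $1/\eps$ types in each copy. Proposition \ref{prop:local}(b) and Lemma \ref{lem:code} give
\begin{equation}
\label{eq:union}
f(A(J))=|A(J)|\ge\sum_{D\in J}|D|-\binom{|J|}2\frac{3n}p\ge\sum_{D\in J}|D|-(|J|-1)\frac{\eps n}2,
\end{equation}
where the last step uses $\eps^2p\ge3$. Hence the bracket in \eqref{eq:F} is at least $|J|\eps n/2$. It follows that $F_{\mathcal B}(\emptyset)=0$. It also follows that whenever $F_{\mathcal B}(W)<\theta n/2$, every minimizer satisfies $|J|<\theta/\eps\le1/(4\eps)$.

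Monotonicity is inherited from $f$. Let $W_1$ and $W_2$ be subsets of one $k$-set. If one of them has value $\theta n/2$, the submodular inequality follows from monotonicity. Otherwise, let $J_1$ and $J_2$ be minimizers. Then $|J_1\cup J_2|\le1/\eps$, so $W_1\cup W_2\cup A(J_1\cup J_2)$ is admissible in every copy. By Proposition \ref{prop:local}(a),
\[ \sum_{i=1}^2f(W_i\cup A(J_i))\ge f\bigl(W_1\cup W_2\cup A(J_1\cup J_2)\bigr)+f\bigl((W_1\cap W_2)\cup A(J_1\cap J_2)\bigr). \]
The sum subtracted in \eqref{eq:F} is modular in $J$, so $F_{\mathcal B}$ is $k$-submodular.

Suppose $D\notin\mathcal B$ and $F_{\mathcal B}(D)<\theta n/2$, and let $J$ be a minimizer. Then $|J\cup\{D\}|\le1/\eps$. Applying \eqref{eq:union} to $J\cup\{D\}$ shows that the bracket is at least $|D|\ge\theta n/2$, a contradiction.

Finally, consider $F_{\mathcal D}$. For sets in (F1) and (F2), the choice $J=\emptyset$ and Proposition \ref{prop:local}(c) and (a) give the bound $\eps n$. For a codeword $D$, the choice $J=\{D\}$ gives the same bound.
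\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Choose $D\in\mathcal D$ uniformly, and let the objective be $F_{\mathcal D\setminus\{D\}}$. By Lemma \ref{lem:hidden}, the optimal value is $\theta n/2$. For every $k$-set $W$, fix a minimizer $J(W)$ of the inner minimum in \eqref{eq:F} with $\mathcal B=\mathcal D$. If $D\notin J(W)$, then $F_{\mathcal D\setminus\{D\}}(W)=F_{\mathcal D}(W)$.

Consider an algorithm that makes at most $Q$ queries. Fix its random bits and run it on $F_{\mathcal D}$. The sets $J(W)$ for its queries and its output contain at most $(Q+1)/\eps$ codewords in total. For every other choice of $D$, the algorithm receives the same answers and returns the same set, whose value is at most $\eps n$. Its approximation factor is then at least
\[ \frac{\theta}{2\eps}\ge\frac1{16d\eps}=\frac{\sqrt k}{128d^{3/2}}. \]
Averaging over the random bits, the success probability is at most $(Q+1)/(\eps|\mathcal D|)$. Therefore $Q\ge\eps|\mathcal D|/2-1=2^{\Omega(\sqrt n)}$.
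\end{proof}

\begin{remark}
Any polynomial-time reduction can be run with the oracle of Theorem \ref{thm:lower}(i), and it then makes polynomially many queries to the objective. A reduction that turns every $\alpha$-oracle for a balanced family into a $\rho\alpha$-approximation must therefore have $\rho\ge\sqrt k/(640d^{3/2})$, however many calls it makes. Theorem \ref{thm:reduction} attains $\rho=19\sqrt k$ with one call.
\end{remark}

\section{Concluding Remarks}
\label{sect:conclusion}
In this paper, we compare monotone $k$-submodular and monotone submodular maximization under the same constraint. For balanced constraints with a given cover, the worst-case ratio between their approximation factors lies between $\Omega(\sqrt k/\log^{3/2}k)$ and $O(\sqrt k)$. The upper bound comes from a single efficiently computable surrogate, and the lower bound holds for all algorithms with polynomially many value queries. The logarithmic gap remains. Our lower bound concerns covers of size $k$, and we do not claim that Theorem \ref{thm:reduction} is optimal for larger covers or that Corollary \ref{cor:general} is optimal. The proof of Lemma \ref{lem:expect} relies on monotonicity, so non-monotone objectives would require a different argument.

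\end{document}
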